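# ESTIMATING SMOOTH FUNCTIONALS FROM INDIRECT OBSERVATIONS : A SHARP WIDTH CONDITION FOR EFFICIENCY IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We ask when the information bound for a nonlinear functional can be attained if the density of the observations is a known linear transform of a parameter in a compact convex set. The densities are assumed bounded away from $0$ and $\infty$. The functional is assumed to have a square integrable gradient which is twice continuously differentiable in the parameter. If the Kolmogorov widths of the set satisfy $\sum\nu^{-2/3}\delta_\nu^{4/3}<\infty$, the bound is attained uniformly, however ill-posed the transform. No weaker bound on the widths guarantees even pointwise $\sqrt n$ consistency. For Hölder densities on the $d$-dimensional torus, observed through any known Markov kernel, it is enough to have more than $d/4$ derivatives beyond those used by the gradient.

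*AMS subject classification :* 62G05, 62G20.

*Key words and phrases :* information bound, convex model, inverse problem, Kolmogorov width, quadratic functional.

## 1. Introduction

Let $X$ have an unknown density $f$. In place of $X$ we see $Y$, produced from $X$ by a known random mechanism: noise may be added, or $X$ may be censored, grouped or lost. The density of $Y$ is then a linear transform $Kf$ of $f$. From $n$ independent copies of $Y$ we wish to estimate a functional $\theta(f)$. The information bound is finite when the derivative of $\theta$ has the form $u\mapsto\int\psi\,Ku$ with a square integrable gradient $\psi$ (van der Vaart, 1991). The question is whether some estimate attains it.

Ritov and Bickel (1990) showed that none need do so, even if $Y=X$. Bickel and Ritov (1988) found what has to be added in the case of $\theta_k(f)=\int\{f^{(k)}\}^2$ and direct observations. The bound is attained on Hölder classes of order above $2k+1/4$. The rate $n^{-1/2}$ survives at that order and is lost below it. Of these derivatives, $2k$ go into forming the gradient $2(-1)^kf^{(2k)}$. The remaining quarter is the price of passing from a finite bound to an attainable one.

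The same price was found for integral functionals by Birgé and Massart (1995) and Laurent (1996). It appears as $d/4$ in the missing data and causal models of Robins et al. (2008, 2015), given enough smoothness of the covariate density. General smooth functionals were treated in white noise, in terms of Kolmogorov widths, by Ibragimov, Nemirovskii and Khasminskii (1986) and Nemirovski (2000), and in Banach spaces by Koltchinskii and Li (2023). These constructions rest on a preliminary estimate that converges like a power of $n$ in the norm in which $\theta$ is expanded. With indirect observations there may be no such estimate, and $f$ may not even be identifiable.

For general $K$ much is known about *linear* functionals; see Donoho and Liu (1991), van der Laan (1995) and, for unknown operators, Bennett et al. (2022). Butucea (2007) and Butucea and Meziani (2011) treat quadratic functionals when $K$ is diagonal in the basis that defines smoothness and its eigenvalues decay at a prescribed rate. Juditsky and Nemirovski (2020) compute quadratic estimates for arbitrary matrices by convex programming. We know of no earlier condition for efficient estimation of general nonlinear functionals which leaves the ill-posedness of $K$ unrestricted.

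Here we show that the price is the same for every known $K$. Let the densities be bounded away from $0$ and $\infty$ on the $d$-dimensional torus, and let the gradient be a twice continuously differentiable function of $f\in C^a$. Then the bound is attained on Hölder classes of any order $s>a+d/4$. This is a case of a theorem on compact convex parameter sets in arbitrary Banach spaces, in which smoothness is replaced by the convergence of a series of widths. Whenever the series diverges there is a counterexample. For integer $a$ we also find that the $n^{-1/2}$ rate at the critical order does not carry over to indirect observations: for quadratic functionals the worst loss is a factor $(\log n)^{3/4}$.

The proof needs no rate of convergence for $f$. Its first step is a preliminary estimate whose error splits, at every scale at once, into a part that is small in the norm of the parameter and a part whose image under $K$ is small. Symmetry of the third derivative then makes the cubic remainder negligible. The second step estimates the quadratic term with an error governed by a Schatten 4-norm, and this 4 is the source of the quarter.

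## 2. Main results : the estimate and the width condition

Let $\mu$ be a probability measure on the sample space, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values. Let $(B,|\cdot|)$ be a real Banach space, $\mathbf F\subset B$ a compact convex set with more than one point, and $K:B\to L_2(\mu)$ a bounded linear map. We assume the following.

**(A)** For every $f\in\mathbf F$, $Kf$ is a probability density with respect to $\mu$, and $1/M\le Kf\le M$.

**(B)** The functional $\theta$ is Fréchet differentiable on an open set $U\supset\mathbf F$, and
$$\theta'(f)u=\langle\psi(f),Ku\rangle,\qquad f\in U,\ u\in B,\tag{2.1}$$
where $\psi:U\to L_2(\mu)$ is twice continuously Fréchet differentiable.

We do not assume that $K$ is one to one. Write $M_0,M_1,M_2$ for the suprema over $\mathbf F$ of the norms of $\psi,\psi',\psi''$. They are finite by compactness. The observations $Y_1,\ldots,Y_n$ are i.i.d. with law $P_f$, where $dP_f=Kf\,d\mu$.

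Let $\mathcal N$ be the space of those $h\in L_2(\mu)$ for which $P_gh=\int h\,dP_g$ is the same for all $g\in\mathbf F$. Let $\Pi_f$ be the orthogonal projection on $\mathcal N$ in $L_2(P_f)$. The scores $K(g-f)/Kf$, $g\in\mathbf F$, generate a convex cone with orthogonal complement $\mathcal N$. Hence
$$\psi_f^*=\psi(f)-\Pi_f\psi(f)$$
is the efficient influence function, and $P_f\psi_f^{*2}$ is the information bound (van der Vaart, 1998, Theorems 25.20 and 25.21). Since $\mathcal N$ contains the constants,
$$P_f\psi_g^*=\theta'(g)(f-g),\qquad f,g\in\mathbf F.\tag{2.2}$$

We measure the size of $\mathbf F$ by the Kolmogorov widths
$$\delta_\nu=\inf_{\dim V<\nu}\ \sup_{u\in\mathbf F-\mathbf F}\ \inf_{v\in V}|u-v|,\qquad\nu\ge1,$$
where $V$ ranges over linear subspaces of $B$. Put
$$W=\Big\{\sum_{j\ge0}(2^{j/4}\delta_{2^j})^{4/3}\Big\}^{3/4}.$$
As the widths decrease, $W<\infty$ if and only if $\sum\nu^{-2/3}\delta_\nu^{4/3}<\infty$. This condition does not involve $K$.

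We now describe the estimate, supposing $W<\infty$ and $n\ge3$. Split the sample into three parts of sizes $n_1,n_2,n_3\ge n/5$, with empirical measures $\hat P_1,\hat P_2,\hat P_3$.

For each $j\ge0$, Lemma 1 below covers $\mathbf F$ by at most $\exp(9\cdot2^j)$ small convex subsets, the *cells* of level $j$. Assign to each $f$ a cell $\mathcal C_j(f)$ containing it. Call two cells of level $j$ *separated* if
$$\|K(f-g)\|\ge20(M2^j/n)^{1/2}\tag{2.3}$$
for all $f$ in one and $g$ in the other. Since $\|K(f-g)\|^2\le2M$, there are only finitely many separated pairs. For each of them test one cell against the other on the first subsample, using the test specified in Section 3. Reject every cell that loses a test. Let $N(f)$ be the least $N\ge0$ such that no $\mathcal C_j(f)$ with $j\ge N$ is rejected. The preliminary estimate $g$ is a minimizer of $N(\cdot)$ over $\mathbf F$. We choose it as a function of the test results, so it takes finitely many values.

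Estimation by tests is due to Le Cam and Birgé; see Birgé (1983) and Le Cam (1986). Nguyen (2013) used tests against convex neighbourhoods of a latent distribution.

Given $g$, Section 3 supplies an operator of finite rank, $Gh=\sum_i\langle a_i,h\rangle b_i$. The statistic
$$\hat Q=\sum_i(\hat P_2a_i-P_ga_i)(\hat P_3b_i-P_gb_i)$$
estimates $\theta''(g)[f-g,f-g]$. As in Bickel and Ritov (1988), no observation is paired with itself. Put
$$\hat\theta_3=\theta(g)+\hat P_3\psi_g^*+\tfrac12\hat Q.\tag{2.4}$$
Define $\hat\theta_1,\hat\theta_2$ by permuting the subsamples cyclically, and let $\hat\theta=\sum_i(n_i/n)\hat\theta_i$.

The first theorem gives the properties of $\hat\theta$. The second specializes them to Hölder classes, and the third shows that the conditions on size cannot be relaxed.

**Theorem 1 :** *Assume* (A), (B) *and $W<\infty$.*

(i) *The estimate $\hat\theta$ is uniformly efficient:*
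$$\sup_{f\in\mathbf F}\ nE_f\Big\{\hat\theta-\theta(f)-\frac1n\sum_{i=1}^n\psi_f^*(Y_i)\Big\}^2\longrightarrow0.$$
*In particular $nE_f\{\hat\theta-\theta(f)\}^2\to P_f\psi_f^{*2}$ uniformly on $\mathbf F$, and $\sqrt n\{\hat\theta-\theta(f)\}$ has a centered normal limit with that variance.*

(ii) *For all $n\ge3$, with $C$ depending on $M$ alone,*
$$\sup_{f\in\mathbf F}\ nE_f\{\hat\theta-\theta(f)\}^2\le C(M_0+M_1W+M_2W^2)^2.$$

Now let $X$ take values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $M\ge2$ let $\mathbf F_{s,M}$ consist of the densities with $1/M\le f\le M$ for which $f-1$ has Hölder norm of order $s$ at most $M$. For integer $s$ we use the Zygmund norm. Take $B=C^a$ with $0\le a<s$. This is the space of $a$ times continuously differentiable functions if $a$ is an integer, and the Hölder space otherwise.

Let $Y$ be obtained from $X$ by a known Markov kernel into any measurable space. Let $\mu$ be the law of $Y$, and $Ku=E\{u(X)\mid Y\}$, both computed for uniform $X$. Then $Kf$ is the density of $Y$ when $X$ has density $f$, and (A) holds automatically.

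**Theorem 2 :** *In this setting let the kernel be arbitrary and let $\theta$ satisfy* (B).

(i) *If $s>a+d/4$, the conclusions of Theorem 1 hold on $\mathbf F_{s,M}$.*

(ii) *Let $a<s\le a+d/4$ and let $\theta$ be quadratic, that is, let $\psi$ be affine. There is an estimate whose root mean square error is, uniformly on $\mathbf F_{s,M}$,*
$$O\big(n^{-(4s-2a)/(4s+d)}\big)\ \text{ if } s<a+d/4,\qquad O\big(n^{-1/2}(\log n)^{3/4}\big)\ \text{ if } s=a+d/4.$$

**Theorem 3 :** (i) *Let $b_1\ge b_2\ge\cdots>0$ and $\sum\nu^{-2/3}b_\nu^{4/3}=\infty$. There are a compact convex set of densities $\mathbf F\subset C^0(\mathbb T)$ with $\delta_\nu\le b_\nu$ for all $\nu$, a Markov kernel and a quadratic $\theta$, satisfying* (A) *and* (B), *with the following property. For any estimates $T_n$ there is an $f\in\mathbf F$ under which $\sqrt n\{T_n-\theta(f)\}$ is not bounded in probability.*

(ii) *Let $a\ge0$ be an integer and $s=a+d/4$. There are a Markov kernel and a quadratic $\theta$ satisfying* (B) *on $C^a$ such that, for any $\omega_n\to\infty$ and any estimates $T_n$, some $f\in\mathbf F_{s,M}$ has*
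$$\limsup_nP_f\big\{\omega_nn^{1/2}(\log n)^{-3/4}|T_n-\theta(f)|\ge1\big\}\ge1/2.$$

Take $Y=X$, $d=1$, $\theta=\theta_k$ and $a=2k$. For positive densities on the circle, Theorem 2 returns the threshold $2k+1/4$ of Bickel and Ritov, and their exponent $4(s-k)/(4s+1)$ for $2k<s<2k+1/4$. Thus the rate they proved optimal for one functional and direct data is available for every quadratic functional satisfying (B) on $C^{2k}$, under every kernel.

For an ill-posed example, suppose that $X$ is recorded with known probability $\pi(X)$ and is otherwise reported missing. Let $\theta(f)=\int w(x)\phi(f(x))\,dx$, where $\phi\in C^3(0,\infty)$ and $\int w^2/\pi<\infty$. Then (B) holds with $a=0$, taking $\psi(f)=w\phi'(f)/\pi$ on recorded values and $0$ on missing ones. So the bound is attained for $s>d/4$. Neither $w$ nor $\pi$ need be continuous, and $\pi$ may approach zero arbitrarily fast.

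Similarly, let $Y=X+Z$, where $Z$ is independent of $X$ and has any known symmetric law. The functional $\int fKf$ has gradient $2f$, so it is efficiently estimable for $s>d/4$. This includes wrapped normal errors, for which the gradient itself can be estimated only at a logarithmic rate.

Theorem 3(i) says that $W<\infty$ is the best condition expressible by bounds on the widths. It does not say that the condition is necessary in a particular model. The estimate uses knowledge of $K$ and $\mathbf F$, and we make no claim that it is easy to compute. Below the threshold we treat only quadratic functionals.

## 3. Proofs

We use two lemmas, which are proved after the theorems. When $W<\infty$ put $\epsilon_j=\delta_{2^j}+2^{-j}W$. Choose subspaces $V_j$ with $\dim V_j<2^j$ such that every $u\in\mathbf F-\mathbf F$ is within $\epsilon_j$ of $V_j$. The sequence $(2^{j/4}\epsilon_j)$ has $\ell_{4/3}$ norm at most $3W$. The first lemma is a form of the inequality of Carl (1981).

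**Lemma 1 :** *If $W<\infty$, there are numbers $r_j$ with $\sum_{j\ge0}2^{j/2}r_j^2\le CW^2$ such that $\mathbf F$ is a union of at most $\exp(9\cdot2^j)$ convex sets of diameter at most $r_j/2$. The constant $C$ is absolute.*

**Lemma 2 :** *Let $S:B\to L_2(\mu)$ be linear, with $\langle Su,Kv\rangle=\langle Sv,Ku\rangle$ for all $u,v$. For $0\le j\le J$ let $V_j$ be any subspaces with $\dim V_j<2^j$, and let $\alpha_j,\kappa_j$ be positive and nonincreasing. Let $\mathbf U$ be the set of $u$ for which there are $v_j\in V_j$ with*
$$\|S(u-v_j)\|\le\alpha_j,\qquad\|K(u-v_j)\|\le\kappa_j,\qquad0\le j\le J.$$
*Put*
$$\sigma=\Big\{\sum_{j\le J}(2^{j/4}\alpha_j)^{4/3}\Big\}^{3/4},\qquad\tau=\sigma+\sqrt n\,\alpha_J\kappa_J.$$
*There is an operator $G$ of finite rank on $L_2(\mu)$ such that, for all $u\in\mathbf U$ and an absolute constant $C$,*
$$\sqrt n\,|\langle GKu,Ku\rangle-\langle Su,Ku\rangle|+\|GKu\|+\|G^*Ku\|+n^{-1/2}\|G\|_2\le C\tau.\tag{3.1}$$

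*Proof of Theorem 1 :* In this proof $C$ depends only on $M$. Replace $\psi$ by its projection on the closure of $KB$. This preserves (2.1) and $\psi_f^*$ and does not increase the $M_i$. By (B) the forms
$$\theta''(f)[u,v]=\langle\psi'(f)u,Kv\rangle,\qquad\theta'''(f)[u,v,z]=\langle\psi''(f)[u,v],Kz\rangle$$
are symmetric. They therefore vanish when any one argument is in the null space of $K$, and $\psi'(f)$ vanishes on that space. With the seminorm $|u|_K=\inf\{|v|:Kv=Ku\}$ we get, for $f\in\mathbf F$,
$$\|Ku\|\le\|K\|\,|u|_K,\quad\|\psi'(f)u\|\le M_1|u|_K,\quad|\theta'''(f)[u,v,z]|\le M_2|u|_K|v|_K\|Kz\|.\tag{3.2}$$

Let $f$ be the true parameter and $u=f-g$, so that $|u|_K\le\delta_1\le W$. By (2.2), (2.4) and Taylor's formula,
$$\hat\theta_3-\theta(f)-\hat P_3\psi_f^*=(\hat P_3-P_f)(\psi_g^*-\psi_f^*)+\tfrac12\{\hat Q-\theta''(g)[u,u]\}-A[u,u,u],\tag{3.3}$$
where $A=\frac12\int_0^1(1-t)^2\theta'''(g+tu)\,dt$. We shall show that the second moments of the three terms on the right are $o(1/n)$ uniformly in $f$. We shall also bound them by $CM_0^2/n$, $CM_1^2W^2/n$ and $CM_2^2W^4/n$ respectively. Both parts of the theorem then follow by averaging over the three permutations.

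We first examine the preliminary estimate, using the following result (Le Cam, 1986, Chapter 16). Suppose two convex sets of densities satisfy $\frac12\int(\sqrt p-\sqrt q)^2d\mu\ge h^2$ for all $p$ in one and $q$ in the other. Then some test based on $n_1$ observations has both error probabilities at most $\exp(-n_1h^2)$, uniformly over the two sets. Rounding it to a nonrandomized test at most doubles the errors. This is the test used in Section 2.

Since $\|p-q\|^2\le4M\int(\sqrt p-\sqrt q)^2d\mu$, (2.3) allows $n_1h^2\ge10\cdot2^j$. So $\mathcal C_j(f)$ is rejected with probability at most $2\exp(-2^j)$, and $N=N(f)$ satisfies
$$P_f(N>j)\le4\exp(-2^j).\tag{3.4}$$

Let $j\ge N$. As $N(g)\le N$, neither $\mathcal C_j(f)$ nor $\mathcal C_j(g)$ is rejected, so they are not separated. Take $f'\in\mathcal C_j(f)$ and $g'\in\mathcal C_j(g)$ violating (2.3), and put $z_j=(f-f')-(g-g')$. Then $|z_j|\le r_j$ and $u-z_j=f'-g'$. If $|z_j|_K>|u|_K$, replace $z_j$ by $u$. In either case
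$$|z_j|_K\le\min(r_j,|u|_K),\qquad\|K(u-z_j)\|\le20(M2^j/n)^{1/2},\qquad j\ge N.\tag{3.5}$$

Let $j_n=\lceil\frac12\log_2n\rceil$ and $\Omega_n=\{N\le j_n\}$. By (3.4), $P_f(\Omega_n^c)\le4e^{-\sqrt n}$. On $\Omega_n$,
$$\|Ku\|\le e_n:=\|K\|r_{j_n}+20(M2^{j_n}/n)^{1/2},$$
and $e_n\to0$. Define
$$\eta_n=W/n+\sup\{|v|_K:v\in\mathbf F-\mathbf F,\ \|Kv\|\le e_n\}.$$
Then $|u|_K\le\eta_n$ on $\Omega_n$. Moreover $\eta_n\to0$, because $\mathbf F-\mathbf F$ is compact and $|\cdot|_K$ is continuous and vanishes on the null space of $K$. We shall need nothing about the speed of this convergence.

Consider the cubic term of (3.3). Put $z_{N-1}=u$. By (3.2) and (3.5), $A[z_j,z_j,z_j]\to0$, so
$$A[u,u,u]=\sum_{j\ge N}\big(A[z_{j-1},z_{j-1},z_{j-1}]-A[z_j,z_j,z_j]\big).$$
Each difference is a sum of three terms having $z_{j-1}-z_j$ as one argument. By symmetry we may put that argument last in (3.2). This is the usual device of real interpolation of multilinear forms. Since $\|K(z_{j-1}-z_j)\|\le40(M2^j/n)^{1/2}$,
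$$\sqrt n\,|A[u,u,u]|\le CM_2\Big\{2^{N/2}|u|_K^2+\sum_{j\ge0}2^{j/2}\min(r_j,|u|_K)^2\Big\}.\tag{3.6}$$
By Lemma 1 this is at most $CM_2W^22^{N/2}$. By (3.4), $E_f2^N\le C$ and $E_f2^N1_{\Omega_n^c}\to0$ uniformly. On $\Omega_n$ we may replace $|u|_K$ by $\eta_n$ in (3.6), and the series then tends to $0$ by dominated convergence. This proves both claims for the cubic term.

For the quadratic term apply Lemma 2 with
$$S=\psi'(g),\qquad\alpha_j=M_1\min(\epsilon_j,\eta_n),\qquad\kappa_j=\|K\|\min(\epsilon_j,\eta_n),$$
and with $J$ so large that $\sqrt n\,\kappa_J\le1$. This defines the operator $G$ of Section 2. (If $M_1=0$, take $G=0$.) We have $\tau\le2M_1W_n$, where $W_n$ is the $\ell_{4/3}$ norm of $(2^{j/4}\min(\epsilon_j,\eta_n))_{j\ge0}$. Here $W_n\le3W$, and $W_n\to0$ by dominated convergence.

By (3.2), $\mathbf U$ contains every $v\in\mathbf F-\mathbf F$ with $|v|_K\le\eta_n$: take for $v_j$ a nearest point of $V_j$ if $\epsilon_j\le\eta_n$, and $0$ otherwise. Thus $u\in\mathbf U$ on $\Omega_n$, and $u/n\in\mathbf U$ always.

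Given the first subsample, $\hat Q$ has mean $\langle GKu,Ku\rangle$. Its deviation from the mean is the sum of three uncorrelated terms,
$$(\hat P_2-P_f)G^*Ku,\qquad(\hat P_3-P_f)GKu,\qquad\sum_i\{(\hat P_2-P_f)a_i\}\{(\hat P_3-P_f)b_i\}.$$
Its conditional variance is therefore at most
$$\frac M{n_2}\|G^*Ku\|^2+\frac M{n_3}\|GKu\|^2+\frac{M^2}{n_2n_3}\|G\|_2^2.\tag{3.7}$$
By (3.1), the conditional mean square error of $\hat Q$ is at most $C\tau^2/n$ on $\Omega_n$. By homogeneity it is at most $Cn^4\tau^2/n$ elsewhere. As $n^4e^{-\sqrt n}$ is bounded,
$$nE_f\{\hat Q-\theta''(g)[u,u]\}^2\le CM_1^2W_n^2.$$
This proves both claims for the quadratic term.

The linear term has second moment at most $Cn^{-1}E_f\|\psi_g^*-\psi_f^*\|^2$, and $\|\psi_f^*\|\le MM_0$ on $\mathbf F$. It remains to show that $\|\psi_g^*-\psi_f^*\|$ is uniformly small when $\|K(f-g)\|$ is small.

Fix $f$ and $h\in L_2(\mu)$, and put $e=h-\Pi_fh$ and $z=\Pi_gh-\Pi_fh=\Pi_ge$. Then
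$$M^{-1}\|z\|^2\le P_gz^2=P_g(ez)=\int ez\,(Kg-Kf)\,d\mu.$$
So $\|z\|\le M\|e(Kg-Kf)\|$, which tends to $0$ as $g\to f$ by dominated convergence. The $\Pi_g$ are uniformly bounded on $L_2(\mu)$, so $f\mapsto\psi_f^*$ is continuous. If $Kf=Kg$, then $\psi(f)=\psi(g)$ by (3.2), and hence $\psi_f^*=\psi_g^*$. The required uniformity follows from the compactness of $\mathbf F\times\mathbf F$. □

*Proof of Theorem 2 :* The set $\mathbf F_{s,M}$ is convex and compact in $C^a$. Let $V_0=\{0\}$. For $j\ge1$ let $V_j$ be the space of trigonometric polynomials of the largest degree for which $\dim V_j<2^j$. By Jackson's inequality, the de la Vallée Poussin means provide, for each $u\in\mathbf F_{s,M}-\mathbf F_{s,M}$, elements $v_j\in V_j$ with
$$|u-v_j|\le C2^{-j(s-a)/d},\qquad\|K(u-v_j)\|\le\sup_x|u(x)-v_j(x)|\le C2^{-js/d}.\tag{3.8}$$
If $s>a+d/4$, the first inequality gives $W<\infty$, and (i) follows.

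For (ii) use (2.4) with $g\equiv1$. The cubic term of (3.3) vanishes and the linear terms are of order $n^{-1/2}$. Choose $G$ by Lemma 2, with $\alpha_j$ and $\kappa_j$ suitable multiples of the two bounds in (3.8), and $2^J\asymp n^{2d/(4s+d)}$. By (3.1) and (3.7) the root mean square error is $O\{n^{-1/2}(1+\tau)\}$. Now
$$\sqrt n\,\alpha_J\kappa_J\asymp2^{J/4}\alpha_J\asymp n^{1/2-(4s-2a)/(4s+d)}.$$
If $s<a+d/4$, then $\sigma$ has this order too. If $s=a+d/4$, then $\sigma\asymp J^{3/4}$. □

*Proof of Theorem 3 :* We use the random sign priors of Bickel and Ritov (1988), with a kernel chosen to make many scales critical at the same sample size. As in Ritov and Bickel (1990), one prior serves for a sequence of sample sizes.

Let $\varphi_{ji}$, $j\ge0$, $1\le i\le D_j=(2^d-1)2^{jd}$, be orthonormal periodized Daubechies wavelets of sufficient regularity, and write $f_{ji}=\int f\varphi_{ji}$. We need these facts (Giné and Nickl, 2016, Chapter 4). The wavelets integrate to zero, and $\sum_i|\varphi_{ji}|\le C_0D_j^{1/2}$. For a density $f$, the Hölder–Zygmund norm of order $s$ of $f-1$ is equivalent to $\sup_{j,i}2^{js}D_j^{1/2}|f_{ji}|$. For integer $a$, the sum $\sum_{j,i}4^{ja}f_{ji}^2$ is bounded by a multiple of the squared Sobolev norm of order $a$, and hence of the squared $C^a$ norm.

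Given $\rho_j\ge0$, put $c_j=D_j^{1/4}2^{ja}\rho_j$ and
$$\mathbf F^*=\Big\{1+\sum_j\rho_jD_j^{-1/2}\sum_iy_{ji}\varphi_{ji}\ :\ |y_{ji}|\le1\Big\}.$$

In case (i) take $d=1$, $a=0$, $\mathbf F=\mathbf F^*$, and
$$b_j'=\min(b_{2^{j+1}},2^{-j/4}),\qquad\rho_j=(b_j'-b_{j+1}')/(2C_0).$$
Then $\mathbf F^*$ is compact and convex, and its members lie between $1/2$ and $3/2$. For $2^j\le\nu<2^{j+1}$, approximation by the $2^j-1$ wavelets of level below $j$ gives $\delta_\nu\le b_j'\le b_\nu$. By hypothesis $(2^{j/4}b_j')\notin\ell_{4/3}$. Since $2^{j/4}b_j'=2C_0\sum_{l\ge j}2^{-(l-j)/4}c_l$, Young's inequality shows that $(c_j)\notin\ell_{4/3}$.

In case (ii) take $\rho_j=\rho\,2^{-js}$, with $\rho>0$ so small that $\mathbf F^*\subset\mathbf F_{s,2}$. Then $c_j$ is a positive constant.

In both cases there are disjoint finite sets of levels $I_1,I_2,\ldots$, on which $c_j>0$, such that
$$\Gamma_m=\Big(\sum_{j\in I_m}c_j^{4/3}\Big)^{3/4}\to\infty.$$
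For $j\in I_m$ put $x_j=(c_j/\Gamma_m)^{1/3}$, so that
$$\sum_{j\in I_m}x_j^4=1,\qquad\sum_{j\in I_m}x_jc_j=\Gamma_m.\tag{3.9}$$
Let $\lambda_j=x_jD_j^{1/4}\rho_j^{-1}n_m^{-1/2}$ for $j\in I_m$, and $\lambda_j=0$ at all other levels. Here the sample sizes $n_m$ increase, and are so large that $C_0^2\sum_{j\in I_m}\lambda_jD_j\le2^{-m}$. In case (ii) we can take $I_m=\{j:2^m\le j<2^{m+1}\}$ and $\log_2n_m$ a fixed large multiple of $2^m$. Then $\Gamma_m\asymp(\log n_m)^{3/4}$.

The function $1+\sum_{j,i}\lambda_j\varphi_{ji}(x)\varphi_{ji}(y)$ is nonnegative and is a transition density. For this kernel $\mu$ is Lebesgue measure and $K\varphi_{ji}=\lambda_j\varphi_{ji}$. Define
$$\theta(f)=\sum_{j,i}\lambda_j2^{ja}f_{ji}^2,\qquad\psi(f)=2\sum_{j,i}2^{ja}f_{ji}\varphi_{ji}.$$
The map $\psi$ is linear and bounded from $C^a$ to $L_2$, and (2.1) holds.

Let $0<t_m\le1/2$ and $t_m\to0$. Draw $f$ from $\mathbf F^*$ by setting $y_{ji}=(2t_m)^{1/2}\beta_m\Delta_{ji}$ for $j\in I_m$, and $y_{ji}=0$ at other levels. The $\beta_m$ are uniform on $\{0,1\}$, the $\Delta_{ji}$ are uniform on $\{-1,1\}$, and all are independent. By (3.9),
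$$\theta(f)=\sum_m2\beta_mt_m\Gamma_mn_m^{-1/2}.\tag{3.10}$$

Fix $m$, put $n=n_m$, and condition on the variables belonging to all the other blocks. Under $\beta_m=0$ the observations have a fixed density $p\ge1/2$. Under $\beta_m=1$ they have density $p+h_\Delta$, where
$$h_\Delta=(2t_m/n)^{1/2}\sum_{j\in I_m}\sum_ix_jD_j^{-1/4}\Delta_{ji}\varphi_{ji}.$$
With $\Delta'$ an independent copy of $\Delta$, the likelihood ratio of the two hypotheses has second moment, under $\beta_m=0$,
$$E\Big(1+\int h_\Delta h_{\Delta'}/p\Big)^n\le E\exp(\Delta^TR\Delta'),\qquad R=2t_m\Lambda\Phi\Lambda.$$
Here $\Lambda$ is diagonal with entries $x_jD_j^{-1/4}$, and $\Phi$ is the Gram matrix of the wavelets for the weight $1/p$. We have $\|\Lambda\|_4=1$ by (3.9), and $\|\Phi\|\le2$. So $\|R\|_2\le4t_m$. Let $\xi$ be a standard normal vector. Two applications of $\cosh x\le e^{x^2/2}$ give, for large $m$,
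$$E\exp(\Delta^TR\Delta')\le E\exp(\xi^TR\Delta')\le E\exp(\xi^TR^2\xi/2)=\det(I-R^2)^{-1/2}\to1.$$
Thus the variational distance between the hypotheses tends to $0$, uniformly in the conditioning variables. By (3.10), the prior mean of
$$P_f\{|T_{n_m}-\theta(f)|\ge t_m\Gamma_mn_m^{-1/2}\}$$
is at least $1/2-o(1)$. By Fatou's lemma there is an $f\in\mathbf F^*$ for which the upper limit of these probabilities is at least $1/2$. Take $t_m=\min(1/2,\Gamma_m^{-1/2})$ for (i) and $t_m=\min(1/2,\omega_{n_m}^{-1/2})$ for (ii). □

*Proof of Lemma 1 :* Fix $f_0\in\mathbf F$. For $u\in\mathbf F-f_0$ let $v_i$ be a nearest point of $V_i$, so that $v_0=0$. Write
$$u=\sum_{i<j}(v_{i+1}-v_i)+(u-v_j).$$
The $i$-th summand lies in a ball of radius $2\epsilon_i$ in a space of dimension at most $3\cdot2^i$. By comparison of volumes, this ball has a net of mesh $2\epsilon_i2^{i-j}$ with at most $(2^{j-i+2})^{3\cdot2^i}$ points. The logarithm of the product of these numbers is at most
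$$3\log2\sum_{i<j}2^i(j-i+2)\le12\log2\cdot2^j<9\cdot2^j.$$
Hence $\mathbf F$ is covered by at most $\exp(9\cdot2^j)$ balls of radius $r_j/4$, where $r_j=8\sum_{i\le j}2^{i-j}\epsilon_i$. Their intersections with $\mathbf F$ are convex. Finally
$$2^{j/4}r_j=8\sum_{i\le j}2^{-3(j-i)/4}\,2^{i/4}\epsilon_i.$$
The bound on $\sum2^{j/2}r_j^2$ follows from Young's inequality, since the $\ell_2$ norm is at most the $\ell_{4/3}$ norm. □

*Proof of Lemma 2 :* We first lift $\mathbf U$ to a ball in a Hilbert space. For $j<J$ let $E^{(j)}=\{(Sv,Kv):v\in V_j+V_{j+1}\}$. Let $E^{(J)}$ be the closure of $\{(Sv,Kv):v\in B\}$ in $L_2(\mu)\times L_2(\mu)$. Put $m_j=(2^{j/4}\alpha_j/\sigma)^{4/3}$ for $j<J$, so that $\sum_{j<J}m_j\le1$, and put $m_J=1$. Let $E$ be the product of the $E^{(j)}$. For $w=((x_j,y_j))_{j\le J}\in E$ define
$$\|w\|^2=\sum_jm_j\Big(\frac{\|x_j\|^2}{\alpha_j^2}+\frac{\|y_j\|^2}{\kappa_j^2}\Big),\qquad Tw=\sum_jx_j,\qquad Lw=\sqrt n\sum_jy_j.$$
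Since $(Tw,n^{-1/2}Lw)\in E^{(J)}$, the form $\langle Tv,Lw\rangle$ is symmetric. For $u\in\mathbf U$, the decomposition $u=\sum_{j<J}(v_{j+1}-v_j)+(u-v_J)$ gives a $w\in E$ with
$$\|w\|^2\le10,\qquad Tw=Su,\qquad Lw=\sqrt n\,Ku.\tag{3.11}$$

Let $P$ be the projection on the last factor of $E$. Then $\|TP\|\le\alpha_J\le\sigma$ and $\|LP\|\le\sqrt n\,\kappa_J$. For $j<J$, the restriction $T^{(j)}$ of $T$ to $E^{(j)}$ has rank at most $3\cdot2^j$ and squared norm at most $\alpha_j^2/m_j=\sigma^22^{-j/2}m_j^{1/2}$. Therefore
$$\|T(I-P)\|_4^4=\sum_{i,j<J}\operatorname{tr}\big(T^{(i)}T^{(i)*}T^{(j)}T^{(j)*}\big)\le3\sigma^4\sum_{i,j<J}2^{-|i-j|/2}(m_im_j)^{1/2}\le18\sigma^4.$$
With $t=4\tau$ we have thus shown
$$\|T\|\le t,\qquad\|T(I-P)\|_4\le t,\qquad\|TP\|\,\|LP\|\le t.\tag{3.12}$$

Next we decompose $E$ according to the size of $L$. For $l\ge0$ let $E_l$ be the spectral subspace of $(L^*L)^{1/2}$ for $[2^l,2^{l+1})$, and let $E_{-1}$ be that for $[0,1)$. Only finitely many are nonzero. Write $w_l$ for the component of $w$ in $E_l$. The closures of the spaces $LE_l$ are mutually orthogonal; let $Q_l$ be the projections on them. For $l\ge0$ put $R_l=(L|_{E_l})^{-1}Q_l$, so that $R_lLw=w_l$ and $\|R_l\|\le2^{-l}$.

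For $l\ge-1$ put $Z_l=Q_l+2\sum_{i<l}Q_i$. Symmetry of the form gives
$$\sum_{l\ge-1}\langle Tw_l,Z_lLv\rangle+\sum_{l\ge-1}\langle Tv_l,Z_lLw\rangle=2\langle Tw,Lv\rangle.\tag{3.13}$$
Also
$$\sum_{l\ge0}4^{-l}\|Z_lLw\|^2\le16\sum_{l\ge0}\sum_{i\le l}4^{i-l}\|w_i\|^2\le25\|w\|^2.\tag{3.14}$$

Let $s_1,s_2,\ldots$ be the singular values of $T(I-P)$. Let $T_l$ be the part of its singular value expansion with $s_i>t2^{-l}$. The operator $R_lL$ is the orthogonal projection on $E_l$, so $\|PR_lL\|=\|R_lLP\|\le2^{-l}\|LP\|$. By (3.12),
$$\|T_l\|\le t,\qquad\|(T-T_l)w_l\|\le t2^{-l}\|w_l\|+\|TP\|\,\|Pw_l\|\le2t\,2^{-l}\|w_l\|.\tag{3.15}$$

Define the finite rank operator
$$G_0=\sum_{l\ge0}Z_lT_lR_l.$$
Its summands act on orthogonal subspaces, so
$$\|G_0\|_2^2\le4\sum_is_i^2\sum_{l:\,2^{-l}<s_i/t}4^{-l}\le\frac{16}{3t^2}\sum_is_i^4\le\frac{16}3t^2.\tag{3.16}$$
Taking $v=w$ in (3.13), and using (3.14) and (3.15),
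$$|\langle G_0Lw,Lw\rangle-\langle Tw,Lw\rangle|\le|\langle Tw_{-1},Lw_{-1}\rangle|+\sum_{l\ge0}\|(T-T_l)w_l\|\,\|Z_lLw\|\le11t\|w\|^2.\tag{3.17}$$
For any $h\in L_2(\mu)$, (3.14) gives
$$|\langle G_0h,Lw\rangle|\le t\sum_{l\ge0}2^{-l}\|Q_lh\|\,\|Z_lLw\|\le5t\|h\|\,\|w\|.\tag{3.18}$$
That is, $\|G_0^*Lw\|\le5t\|w\|$.

It remains to bound $G_0Lw$. This vector lies in the closure of $LE$, so it suffices to bound
$$\langle G_0Lw,Lv\rangle=\sum_{l\ge0}\langle T_lw_l,Z_lLv\rangle.$$
By (3.15), replacing $T_l$ by $T$ changes the sum by at most $8t\|w\|\,\|Lv\|$. By (3.13) the new sum equals
$$2\langle Tw,Lv\rangle-2\langle Tw_{-1},Lv_{-1}\rangle-\sum_{l\ge0}\langle Tv_l,Z_lLw\rangle.$$
The first two terms are each at most $2t\|w\|\,\|Lv\|$ in absolute value. The last is at most $5t\|w\|\,\|Lv\|$, by the computation in (3.18) with $h=Lv$. Hence
$$\|G_0Lw\|\le17t\|w\|.\tag{3.19}$$
Put $G=\sqrt n\,G_0$. Then (3.1) follows from (3.11) and (3.16)–(3.19). □
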